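\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label={\rm(\roman*)}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Fix}{\operatorname{Fix}}
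\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\R}{\operatorname{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\CC}[1]{CC_{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{\sffamily On the continuity of circumcenter mappings:\\ a zero--one law and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bauschke, Ouyang, and Wang proved that circumcenter mappings induced by compositions of reflectors across intersecting subspaces are proper, and observed that they can be discontinuous. We determine which finite sets of compositions, containing the identity, give a continuous mapping for all choices of the subspaces: they are the sets whose elements commute as formal words. For every other set, suitable finite-dimensional subspaces produce a jump of almost the whole distance to the intersection. For commuting reflectors we compute the Lipschitz constant exactly. With $m$ commuting reflectors, its worst-case value is $m^{(1/2+o(1))m}$ for the Circumcentered--Reflection operator and $2^{2^{m+O(\log m)}}$ for arbitrary sets of compositions. Further examples show that continuity guarantees no fixed H\"older exponent, and answer a question of Bauschke, Ouyang, and Wang on the demiclosedness principle.
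\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 47H09; Secondary 15B34, 20E06, 41A50, 90C25.

\noindent{\bfseries Keywords:} anti-Hadamard matrix, circumcenter mapping, continuity, demiclosedness principle, free product, Lipschitz constant, reflector.
}

\section{Introduction}

In all that follows,
\[
\boxed{\ \HH\neq\{0\}\text{ is a real Hilbert space and }U_1,\dots,U_m\text{ are closed linear subspaces of }\HH.\ }
\]
Closed affine subspaces with a common point reduce to this setting by a translation. Let $\cS$ be a nonempty finite set of operators on $\HH$, and write $\cS(x)=\{Tx\mid T\in\cS\}$. At most one point of $\aff\cS(x)$ is equidistant from all points of $\cS(x)$ \cite[Proposition~3.3]{BOWfinite}. When it exists, it is denoted by $\CC{\cS}x$. The \emph{circumcenter mapping} $\CC{\cS}$ is \emph{proper} if it is defined on all of $\HH$.

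Let $\Omega$ be the set of all finite compositions of the reflectors $\R_{U_i}=2\Pro_{U_i}-\Id$. Bauschke, Ouyang, and Wang \cite[Theorem~4.3]{BOW} proved that $\CC{\cS}$ is proper whenever $\Id\in\cS\subseteq\Omega$. The two standard choices are
\begin{equation}\label{eq:standard}
\cS_1=\{\Id,\R_{U_1},\dots,\R_{U_m}\}
\quad\text{and}\quad
\cS_2=\{\Id,\R_{U_1},\R_{U_2}\R_{U_1},\dots,\R_{U_m}\cdots\R_{U_1}\}.
\end{equation}
The second induces the operator of the Circumcentered--Reflection Method (CRM) of Behling, Bello Cruz, and Santos \cite{BCS1,BCS2}.

\emph{Our aim is to determine how far the conclusion ``proper'' can be strengthened to ``continuous'' or ``Lipschitz continuous''.}

The closest earlier results are in \cite{BOWfinite,BOW}. A proper circumcenter mapping induced by continuous operators is continuous if there are at most two operators, and it is continuous at every point whose images are affinely independent \cite[Proposition~3.13]{BOW}. It vanishes identically for $\{\Id,\R_U,\R_{U^\perp}\}$, while two lines in the plane can make it discontinuous \cite[Examples~3.14 and~4.19]{BOW}. Later papers extend properness to isometries \cite{BOWiso} and study convergence; see, e.g., \cite{BC,BOWbam}. We know of no earlier classification of the continuous cases, nor of estimates for Lipschitz constants in nonlinear cases.

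Here are our results, in the order in which they appear. Section~\ref{sec:aux} contains the tools. In Section~\ref{sec:comm}, we show that commuting orthogonal operators induce a continuous circumcenter mapping. For commuting reflectors, its Lipschitz constant is the largest norm of an element of $\aff\cS$ with maximal kernel (Theorem~\ref{thm:exact}). Section~\ref{sec:words} contains the main result, Theorem~\ref{thm:main}. There we fix a finite set of formal compositions, including the identity, and vary the subspaces. If the compositions commute formally, then the mapping is always continuous. If they do not, then for suitable subspaces it almost fixes a unit vector $x$ and almost annihilates a sequence converging to $x$. In Section~\ref{sec:lower}, we show that the worst Lipschitz constant for $m$ commuting reflectors is $m^{(1/2+o(1))m}$ for the sets in \eqref{eq:standard}, and $2^{2^{m+O(\log m)}}$ for general $\Id\in\cS\subseteq\Omega$. The first lower bound rests on the anti-Hadamard matrices of Alon and V\~u \cite{AV}; the second is a direct construction. Section~\ref{sec:more} presents, for each $k\geq3$, a continuous circumcenter mapping on $\RR^{2k}$ that is not locally H\"older continuous with any exponent above $1/k$. It also answers the question in \cite[Remark~3.23]{BOW}: when $\Id\notin\cS$, the demiclosedness principle can fail even though $\Fix\CC{\cS}\neq\varnothing$.

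We close with some notation. An \emph{orthogonal operator} is a surjective linear isometry. A \emph{reflector} always means the reflector of a closed linear subspace, that is, an orthogonal involution. The least Lipschitz constant of a mapping $F$ is $\Lip F$, the distance from $x$ to $C$ is $\dist(x,C)$, and $\ZZ_N=\ZZ/N\ZZ$. A complex Hilbert space is regarded as a real one by taking the real part of its inner product.

\section{Auxiliary results}\label{sec:aux}

\subsection{Circumcenters and orthogonal operators}

\begin{fact}\label{f:proj}{\rm\cite[Theorem~3.3]{BOWiso}}
Let $\cS$ be a nonempty finite set of orthogonal operators, and let $z$ be a common fixed point of these operators, for instance $z=0$. Then $\CC{\cS}$ is proper and $\CC{\cS}x=\Pro_{\aff\cS(x)}z$ for every $x\in\HH$.
\end{fact}

\begin{lemma}\label{l:basic}
Let $\cS$ and $z$ be as in Fact~\ref{f:proj}, let $x\in\HH$, and put $y=\CC{\cS}x$.
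\begin{enumerate}
\item\label{b:pyth} We have $y=Ax$ for some $A\in\aff\cS$. Every $B\in\aff\cS$ satisfies $\innp{y,Bx}=\norm{y}^2$ and $\norm{Bx-y}^2=\norm{Bx}^2-\norm{y}^2$.
\item\label{b:inv} For $\lambda\in\RR$ and orthogonal $Q$, we have $\CC{\cS}(\lambda x)=\lambda y$ and $\CC{Q\cS}x=Qy$.
\item\label{b:jump} If $\Id\in\cS$, then $\limsup_{x'\to x}\norm{\CC{\cS}x'-y}\leq\norm{x-z}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{b:pyth} and \ref{b:inv}: The point $y$ is the element of least norm in $\aff\cS(x)=\{Bx\mid B\in\aff\cS\}$.

\ref{b:jump}: Since $x'\in\cS(x')$, Fact~\ref{f:proj} gives $x'-\CC{\cS}x'\perp z-\CC{\cS}x'$. Hence $\norm{\CC{\cS}x'-\frac12(x'+z)}=\frac12\norm{x'-z}$ for every $x'$, and the triangle inequality applies.
\end{proof}

\begin{lemma}\label{l:gram}
Let $A,L_1,\dots,L_d$ be bounded linear operators, and suppose that $L_1x,\dots,L_dx$ are linearly independent. Then the element of least norm in $Ax'+\spn\{L_1x',\dots,L_dx'\}$, as a function of $x'$, is continuous at $x$.
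\end{lemma}
\begin{proof}
Near $x$, the Gram matrix in the normal equations is invertible and depends continuously on $x'$.
\end{proof}

\subsection{Words and their representations}

Let
\[
\boxed{\ G_m=\langle r_1,\dots,r_m\mid r_1^2=\dots=r_m^2=1\rangle\ }
\]
be the free product of $m$ groups of order two. We call its elements \emph{words}. Each choice of subspaces defines a homomorphism $w\mapsto\R_w$ from $G_m$ onto $\Omega$ by $r_i\mapsto\R_{U_i}$. For a finite set $W\subseteq G_m$, put $\cS_W=\{\R_w\mid w\in W\}$.

\begin{fact}[Kurosh]\label{f:kurosh}{\rm\cite[Theorem~IV.1.10]{LS}}
Every subgroup of $G_m$ is a free product of cyclic groups, each of order two or of infinite order.
\end{fact}

\begin{corollary}\label{c:dihedral}
A subgroup of $G_m$ that is not cyclic admits a homomorphism onto the infinite dihedral group $D_\infty=\langle a,b\mid b^2=1,\ bab=a^{-1}\rangle$. In particular, abelian subgroups of $G_m$ are cyclic.
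\end{corollary}
\begin{proof}
The subgroup has at least two factors in Fact~\ref{f:kurosh}. Map two of them onto the two factors of $\ZZ_2*\ZZ_2\cong D_\infty$, and map the others to $1$.
\end{proof}

The next lemma is a finite truncation of the classical induced representation.

\begin{lemma}\label{l:realize}
Let $1\in W\subseteq G_m$ be finite, let $\Gamma$ be the subgroup generated by $W$, and let $\rho$ be an orthogonal representation of $\Gamma$ on a finite-dimensional space $\KK$. Then there are a finite-dimensional space $\HH\supseteq\KK$ and subspaces $U_1,\dots,U_m$ of $\HH$ such that $\R_wx=\rho(w)x$ for all $w\in W$ and $x\in\KK$. Consequently, $\CC{\cS_W}=\CC{\rho(W)}$ on $\KK$.
\end{lemma}
\begin{proof}
Choose a representative $t_c$ of each coset $c\in G_m/\Gamma$, with $t_\Gamma=1$. Put $\alpha(g,c)=t_{gc}^{-1}gt_c\in\Gamma$, so that
\begin{equation}\label{eq:cocycle}
\alpha(gg',c)=\alpha(g,g'c)\,\alpha(g',c).
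\end{equation}
Write each $w\in W$ as $r_{i_s}\cdots r_{i_1}$, and collect all the cosets $r_{i_j}\cdots r_{i_1}\Gamma$, $0\leq j\leq s$, in a finite set $Y$. Let $\HH$ be the orthogonal sum of copies $\KK\times\{c\}$ of $\KK$, where $c\in Y$, and identify $\KK$ with $\KK\times\{\Gamma\}$. Define linear operators by
\[
R_i(x,c)=\begin{cases}\big(\rho(\alpha(r_i,c))x,\ r_ic\big),&\text{if }r_ic\in Y;\\ (x,c),&\text{otherwise.}\end{cases}
\]
Each $R_i$ permutes the summands isometrically, and $R_i^2=\Id$ by \eqref{eq:cocycle}. Thus $R_i=\R_{U_i}$ with $U_i=\Fix R_i$. For $w\in W$, only the first case occurs in the evaluation of $\R_w(x,\Gamma)$. Therefore \eqref{eq:cocycle} gives $\R_w(x,\Gamma)=(\rho(\alpha(w,\Gamma))x,\Gamma)=(\rho(w)x,\Gamma)$.
\end{proof}

\subsection{Least squares and $0/1$ matrices}

The following property of weighted least squares goes back to Jacobi; see Ben-Tal and Teboulle \cite{BT}. We recall the proof because we need complex entries.

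\begin{fact}\label{f:jacobi}
Let $E\in\mathbb{C}^{n\times d}$ have rank $d\geq1$, let $b\in\mathbb{C}^n$, and let $\omega_1,\dots,\omega_n>0$. Then the unique minimizer $\mu\in\mathbb{C}^d$ of $\sum_j\omega_j|b_j-(E\mu)_j|^2$ is a convex combination of the vectors $E_I^{-1}b_I$, where $I$ runs over the sets of $d$ rows with $\det E_I\neq0$.
\end{fact}
\begin{proof}
Put $D=\operatorname{diag}(\omega_j)$ and $\omega_I=\prod_{j\in I}\omega_j$, and let $E^{(i)}$ be $E$ with its $i$th column replaced by $b$. Cramer's rule for the normal equations and the Cauchy--Binet formula give
\[
\mu_i=\frac{\det(E^*DE^{(i)})}{\det(E^*DE)}
=\frac{\sum_I\omega_I|\det E_I|^2\,(E_I^{-1}b_I)_i}{\sum_I\omega_I|\det E_I|^2}.\qedhere
\]
\end{proof}

\begin{fact}\label{f:01}
Among invertible $m\times m$ matrices $M$ with entries in $\{0,1\}$, let $\Delta_m$ be the largest value of $|\det M|$, and let $\kappa_m$ be the largest absolute value of an entry of $M^{-1}$.
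\begin{enumerate}
\item {\rm(Hadamard's inequality and \cite[Proposition~11]{Z})} $\Delta_m\leq2^{-m}(m+1)^{(m+1)/2}$. In particular, $\Delta_2=1$.
\item {\rm(Alon and V\~u \cite{AV}, extending a construction of H\aa stad \cite{H})} $\kappa_m=m^{(1/2+o(1))m}$.
\end{enumerate}
\end{fact}

\section{Circumcenter mappings induced by commuting operators}\label{sec:comm}

For the length of this section,
\[
\boxed{\ \cS\text{ is a nonempty finite set of commuting orthogonal operators, and }\mathcal{L}=\spn(\cS-\cS).\ }
\]
Since $T^*=T^{-1}$ for $T\in\cS$, the elements of $\spn\cS$ and their adjoints all commute.

\subsection{Continuity}

\begin{theorem}\label{thm:cont}
The mapping $\CC{\cS}$ is continuous on $\HH$.
\end{theorem}
\begin{proof}
Let $x_k\to x$, and write $y=\CC{\cS}x=Ax$ with $A\in\aff\cS$. Put
\[
\mathcal{N}=\{L\in\mathcal{L}\mid Lx=0\}\quad\text{and}\quad E=\bigcap_{L\in\mathcal{N}}\ker L.
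\]
The closed subspace $E$ contains $x$ and is invariant under each $T\in\cS$ and its adjoint. So $\Pro_E$ commutes with each $T\in\cS$.

Let $L_1,\dots,L_d$ be a basis of a complement of $\mathcal{N}$ in $\mathcal{L}$. Then $L_1x,\dots,L_dx$ are linearly independent, and $\aff\cS(x')=Ax'+\spn\{L_1x',\dots,L_dx'\}$ for $x'\in E$. As $\Pro_Ex_k\to x$, Lemma~\ref{l:gram} yields $\CC{\cS}\Pro_Ex_k\to y$.

Now put $y_k=\CC{\cS}x_k$. We have $\Pro_Ey_k\in\aff\cS(\Pro_Ex_k)$, whence $\norm{y_k}\geq\norm{\Pro_Ey_k}\geq\norm{\CC{\cS}\Pro_Ex_k}$. By Lemma~\ref{l:basic}\ref{b:pyth},
\[
\norm{Ax_k-y_k}^2=\norm{Ax_k}^2-\norm{y_k}^2\leq\norm{Ax_k}^2-\norm{\CC{\cS}\Pro_Ex_k}^2\to0.
\]
Since $Ax_k\to y$, it follows that $y_k\to y$.
\end{proof}

\subsection{Lipschitz continuity}

\begin{lemma}\label{l:cross}
Suppose that $\CC{\cS}x=Ax$ and $\CC{\cS}x'=A'x'$, where $A,A'\in\aff\cS$ have norm at most $M$. Then $\norm{\CC{\cS}x'-\CC{\cS}x}\leq3M\norm{x'-x}$. If $\cS$ consists of reflectors, then
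\begin{equation}\label{eq:cross}
\norm{\CC{\cS}x'-\CC{\cS}x}^2=\innp{A(x'-x),A'(x'-x)}\leq M^2\norm{x'-x}^2.
\end{equation}
\end{lemma}
\begin{proof}
Put $h=x'-x$, $\delta=\norm{A'x'-Ax}$, and $K=A^*A'-(A')^*A$. By Lemma~\ref{l:basic}\ref{b:pyth}, $\norm{Ax}^2=\innp{Ax,A'x}$ and $\norm{A'x'}^2=\innp{Ax',A'x'}$. Expanding, and using $\innp{x,Kx}=0$, we find
\[
\delta^2=\innp{Ah,A'h}+\innp{Ax',A'x}-\innp{Ax,A'x'}=\innp{Ah,A'h}+\innp{h,Kx}.
\]
For commuting reflectors $K=0$, which proves \eqref{eq:cross}.

In general, $L=A'-A$ is normal and $K=A^*L-AL^*$. Since $Lx=(A'x'-Ax)-A'h$, we obtain $\norm{Kx}\leq2M\norm{Lx}\leq2M(\delta+M\norm{h})$. Thus $\delta^2\leq3M^2\norm{h}^2+2M\norm{h}\delta$, and so $\delta\leq3M\norm{h}$.
\end{proof}

\begin{proposition}\label{p:lip}
If $\HH=\RR^n$, then $\CC{\cS}$ is Lipschitz continuous.
\end{proposition}
\begin{proof}
We may assume that $\card\cS\geq2$. Fix $T\in\cS$, a basis $L_1,\dots,L_d$ of $\mathcal{L}$, and a unitary basis $f_1,\dots,f_n$ of $\mathbb{C}^n$ consisting of joint eigenvectors, say $Tf_j=b_jf_j$ and $L_if_j=E_{ji}f_j$. The real matrices $L_i$ are also linearly independent over $\mathbb{C}$, so $E$ has rank $d$. For $x=\sum_j\xi_jf_j\in\RR^n$ and $\mu\in\mathbb{C}^d$,
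\[
\Big\lVert\Big(T-\sum_i\mu_iL_i\Big)x\Big\rVert^2=\sum_j|\xi_j|^2\,|b_j-(E\mu)_j|^2.
\]
All $\xi_j$ are nonzero for $x$ in a dense subset of $\RR^n$. For such $x$, the minimizer $\mu$ is unique. It is real, because the left side is unchanged when $\mu$ is conjugated. By Fact~\ref{f:jacobi}, it lies in a bounded set that does not depend on $x$. Lemma~\ref{l:cross} now gives a Lipschitz estimate on the dense subset, and Theorem~\ref{thm:cont} extends it to $\RR^n$.
\end{proof}

We next specialize to $\cS=\{\Id,T_1,\dots,T_k\}$, where the $T_i$ are commuting reflectors and $\HH$ has any dimension. Then $\HH$ is the orthogonal sum of the nonzero joint eigenspaces
\[
\HH_v=\{x\in\HH\mid T_ix=(1-2v_i)x\text{ for all }i\},\qquad v\in V\subseteq\{0,1\}^k.
\]
The elements of $\aff\cS$ are the operators $A_p$ that act on $\HH_v$ as the scalar $p(v)$, where $p(v)=1-\innp{\mu,v}$ and $\mu\in\spn V$.

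\begin{definition}\label{d:basic}
An element of $\aff\cS$ is \emph{basic} if its kernel is maximal, under inclusion, among the kernels of the elements of $\aff\cS$.
\end{definition}

The operator $A_p$ is basic exactly when the zeros of $p$ in $V$ span $\spn V$. Indeed, if they do, then they determine $p$. If they do not, then adding a suitable linear functional to $p$ keeps these zeros and creates another one in $V$. In particular, there are finitely many basic operators, and the kernel of each element of $\aff\cS$ is contained in the kernel of one of them.

\begin{theorem}[exact Lipschitz constant]\label{thm:exact}
Let $\cS=\{\Id,T_1,\dots,T_k\}$ consist of commuting reflectors. Then
\[
\Lip\CC{\cS}=\max\{\norm{A}\mid A\in\aff\cS\text{ is basic}\}\leq\Delta_k.
\]
\end{theorem}
\begin{proof}
The case $V=\{0\}$ is trivial, so we exclude it. Denote the maximum by $M$.

Suppose that all components $x_v\in\HH_v$ of $x$ are nonzero. Then $\CC{\cS}x=A_px$, where $p$ minimizes $\sum_v\norm{x_v}^2p(v)^2$. By Fact~\ref{f:jacobi}, $A_p$ is a convex combination of basic operators, so $\norm{A_p}\leq M$. Such points $x$ are dense. Hence \eqref{eq:cross} and Theorem~\ref{thm:cont} give $\Lip\CC{\cS}\leq M$.

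Conversely, let $A_p$ be basic, let $B$ be the set of zeros of $p$ in $V$, and let $v\in V\smallsetminus B$. Choose unit vectors $f_u\in\HH_u$ for $u\in V$, and put $x_t=\sum_{b\in B}f_b+tf_v$. Write $\CC{\cS}x_t=A_{p_t}x_t$. Then
\[
\norm{\CC{\cS}x_t}^2=\sum_{b\in B}p_t(b)^2+t^2p_t(v)^2\leq\norm{A_px_t}^2=t^2p(v)^2.
\]
Thus $\CC{\cS}x_0=0$, and as $t\to0$ the linear functional $p_t-p$ tends to $0$ on $B$, hence at $v$. Since $\Lip\CC{\cS}\geq|p_t(v)|$ for $t\neq0$, we get $\Lip\CC{\cS}\geq|p(v)|$. Therefore $\Lip\CC{\cS}\geq M$.

Finally, choose a basis of $\spn V$ inside $B$, and extend it by standard unit vectors to a basis $b_1,\dots,b_k$ of $\RR^k$. For $v\in\spn V$,
\[
p(v)=\frac{\det(b_1-v,\dots,b_k-v)}{\det(b_1,\dots,b_k)},
\]
because both sides are affine, equal $1$ at $0$, and vanish on the chosen basis of $\spn V$. For $v\in V$, changing the signs of some rows turns the matrix in the numerator into a $0/1$ matrix. The denominator is a nonzero integer. Hence $M\leq\Delta_k$.
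\end{proof}

\begin{corollary}\label{c:two}
Let $m=2$, and let $\cS$ be either of the sets in \eqref{eq:standard}. Then
\[
\CC{\cS}\text{ is continuous}\iff\R_{U_1}\R_{U_2}=\R_{U_2}\R_{U_1}\iff\CC{\cS}\text{ is nonexpansive}.
\]
{\rm(Commutativity is not assumed in this statement.)}
\end{corollary}
\begin{proof}
If the reflectors commute, then $\Lip\CC{\cS}\leq\Delta_2=1$. It remains to derive commutativity from continuity.

Let $x\in U_1$ and $h\in U_1^\perp$. Then $\cS(x)=\{x,\R_{U_2}x\}$, so $\CC{\cS}x=\Pro_{U_2}x$. For $t\neq0$, the set $\cS(x+th)$ contains both $x+th$ and $x-th$, so $\CC{\cS}(x+th)\perp h$ by Lemma~\ref{l:basic}\ref{b:pyth}. Letting $t\to0$ gives $\Pro_{U_2}x\perp h$. Thus $U_1$ is invariant under the self-adjoint operator $\Pro_{U_2}$, and the two projectors commute.
\end{proof}

For general $m$, it follows that all the mappings $\CC{\cS}$ with $\Id\in\cS\subseteq\Omega$ are continuous if and only if the reflectors commute pairwise. In that case all of them are Lipschitz continuous.

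\section{Circumcenter mappings induced by words}\label{sec:words}

We now fix
\[
\boxed{\ \text{a finite set of words }W\text{ with }1\in W\subseteq G_m\ }
\]
and let the subspaces vary.

\subsection{A dihedral model}

Let $N\geq1$ and $0<\theta<\pi/N$. On $\KK=\mathbb{C}\oplus\RR^N$, with the standard basis $(e_n)$ of $\RR^N$ indexed by $\ZZ_N$, define orthogonal operators by
\begin{equation}\label{eq:model}
T\Big(z,\sum_n\xi_ne_n\Big)=\Big(\ee^{\ii\theta}z,\sum_n\xi_ne_{n+1}\Big),\qquad
Q\Big(z,\sum_n\xi_ne_n\Big)=\Big(\bar z,\sum_n\xi_ne_{-n}\Big).
\end{equation}
Then $Q^2=\Id$ and $QTQ=T^{-1}$. The vector $x_\theta=(1,\theta e_0)$ is fixed by $Q$. Its small second component keeps the affine hull of a piece of its orbit far from the origin.

\begin{lemma}\label{l:model}
For fixed $N$, we have $\dist\big(0,\aff\{x_\theta,Tx_\theta,\dots,T^Nx_\theta\}\big)\to1$ as $\theta\downarrow0$.
\end{lemma}
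\begin{proof}
Put
\[
u=\Big(\ee^{\ii N\theta/2},\sum_{n=0}^{N-1}\eta_ne_n\Big),\quad\text{where}\quad
\eta_n=\frac{\cos(N\theta/2)-\cos((n-N/2)\theta)}{\theta}.
\]
Then $\innp{u,T^nx_\theta}=\cos(N\theta/2)$ for $0\leq n\leq N-1$. This also holds for $n=N$, since $e_N=e_0$ and $\eta_0=0$. So the distance lies between $\cos(N\theta/2)/\norm{u}$ and $\norm{x_\theta}$. As $|\eta_n|\leq N^2\theta/8$, both bounds tend to $1$.
\end{proof}

\subsection{The zero--one law}

\begin{theorem}\label{thm:main}
Exactly one of the following cases occurs.
\begin{enumerate}
\item\label{m:two} $\card W\leq2$. Then $\CC{\cS_W}$ is linear and firmly nonexpansive for all choices of $\HH$ and $U_1,\dots,U_m$.
\item\label{m:comm} $\card W\geq3$ and the elements of $W$ commute in $G_m$. Then they are powers of one word. The mapping $\CC{\cS_W}$ is always continuous, and it is Lipschitz continuous if $\dim\HH<\infty$. For some subspaces of $\ell^2$, it is not uniformly continuous on the unit ball.
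\item\label{m:noncomm} Two elements of $W$ do not commute in $G_m$. Then for every $\varepsilon>0$ there are a finite-dimensional space $\HH$, subspaces $U_1,\dots,U_m$, a unit vector $x$, and a sequence $x_k\to x$ such that
\[
\norm{\CC{\cS_W}x-x}\leq\varepsilon\quad\text{and}\quad\norm{\CC{\cS_W}x_k}\leq\varepsilon\ \text{ for all }k.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The cases are exhaustive, and they are disjoint because $1\in W$. Let $\Gamma$ be the subgroup generated by $W$.

\ref{m:two}: If $W=\{1,w\}$, possibly with $w=1$, then $\CC{\cS_W}=\frac12(\Id+\R_w)$.

\ref{m:comm}: The positive assertions are Theorem~\ref{thm:cont} and Proposition~\ref{p:lip}. By Fact~\ref{f:kurosh} and Corollary~\ref{c:dihedral}, $\Gamma$ is infinite cyclic. Let $w$ be a generator, write $W=\{w^n\mid n\in I\}$, and put $n_0=\min I$ and $N=\max I-n_0$. Define $\rho(w)=T$, with $T$ as in \eqref{eq:model}.

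We have $T^{-n_0}\rho(W)\subseteq\{\Id,T,\dots,T^N\}$. Lemma~\ref{l:basic}\ref{b:inv} and Lemma~\ref{l:model} therefore give $\norm{\CC{\rho(W)}x_\theta}\to1$ as $\theta\downarrow0$. On the other hand, the images of $x'=(1,0)$ under $\rho(W)$ include three distinct points of the unit circle in $\mathbb{C}\oplus\{0\}$. Hence $\CC{\rho(W)}x'=0$, although $\norm{x_\theta-x'}=\theta$.

Apply Lemma~\ref{l:realize} for each $\theta=1/k$, $k\geq N$, and take the Hilbert sum of the resulting spaces and subspaces. The pairs $\frac12x_\theta,\frac12x'$ in the individual summands show that $\CC{\cS_W}$ is not uniformly continuous on the unit ball.

\ref{m:noncomm}: By Corollary~\ref{c:dihedral}, there is a surjective homomorphism $\varphi\colon\Gamma\to D_\infty$. Write
\[
\varphi(W)=\{a^n\mid n\in I_0\}\cup\{a^nb\mid n\in I_1\}.
\]
This set contains $1$ and generates $D_\infty$. So $I_0$ and $I_1$ are nonempty, and $\card I_0+\card I_1\geq3$. Replacing the generator $b$ by a suitable $a^sb$, which satisfies the same relations, we arrange that $\min I_0=\min I_1=:n_0$. Then $N=\max(I_0\cup I_1)-n_0\geq1$.

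Let $\rho$ be $\varphi$ followed by the representation $a\mapsto T$, $b\mapsto Q$ from \eqref{eq:model}, and put $\cS'=T^{-n_0}\rho(W)$. Then
\[
\{\Id,Q\}\subseteq\cS'\subseteq\{T^n,T^nQ\mid0\leq n\leq N\},
\]
and $\cS'$ contains $T^N$ or $T^NQ$. By Lemma~\ref{l:basic}\ref{b:inv}, $\norm{\CC{\rho(W)}y}=\norm{\CC{\cS'}y}$ for all $y\in\KK$.

Since $Qx_\theta=x_\theta$, Lemma~\ref{l:model} shows that $\norm{\CC{\cS'}x_\theta}\to1$. As $\Id\in\rho(W)$, Lemma~\ref{l:basic}\ref{b:pyth} yields
\begin{equation}\label{eq:stall}
\norm{x_\theta-\CC{\rho(W)}x_\theta}^2=\norm{x_\theta}^2-\norm{\CC{\cS'}x_\theta}^2\to0\quad\text{as }\theta\downarrow0.
\end{equation}
Now fix $\theta$ and put $x_{\theta,t}=(1+\ii t,\theta e_0)$. For one choice of the sign, $\cS'(x_{\theta,t})$ contains
\[
(1+\ii t,\theta e_0),\qquad(1-\ii t,\theta e_0),\qquad\big(\ee^{\ii N\theta}(1\pm\ii t),\theta e_0\big).
\]
For small $t>0$, the first components are three distinct points of a circle, because $\ee^{\ii N\theta}\neq1$. Their affine hull is $\mathbb{C}$, so $(0,\theta e_0)\in\aff\cS'(x_{\theta,t})$. Consequently,
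\begin{equation}\label{eq:drop}
\norm{\CC{\rho(W)}x_{\theta,t}}\leq\theta\quad\text{for all sufficiently small }t>0.
\end{equation}
Choose $\theta\leq\varepsilon$ so small that the left side of \eqref{eq:stall} is at most $\varepsilon^2$. Take $x=x_\theta/\norm{x_\theta}$ and $x_k=x_{\theta,t_k}/\norm{x_\theta}$, where $t_k\downarrow0$ and each $t_k$ satisfies \eqref{eq:drop}. Since $\norm{x_\theta}\geq1$, homogeneity and Lemma~\ref{l:realize} finish the proof.
\end{proof}

\begin{corollary}[zero--one law]\label{c:01}
Let
\[
J(W)=\sup\ \limsup_{x'\to x}\frac{\norm{\CC{\cS_W}x'-\CC{\cS_W}x}}{\dist(x,\bigcap_iU_i)},
\]
where the supremum is over all $\HH$, all $U_1,\dots,U_m$, and all $x\notin\bigcap_iU_i$. Then $J(W)=0$ if the elements of $W$ commute, and $J(W)=1$ otherwise. The same holds if only finite-dimensional spaces are allowed.
\end{corollary}
\begin{proof}
Lemma~\ref{l:basic}\ref{b:jump}, with $z=\Pro_{\bigcap_iU_i}x$, gives $J(W)\leq1$. In cases \ref{m:two} and \ref{m:comm} of Theorem~\ref{thm:main}, $J(W)=0$. In case \ref{m:noncomm} with $\varepsilon<\frac12$, the jump at $x$ is at least $1-2\varepsilon$, and $0<\dist(x,\bigcap_iU_i)\leq1$.
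\end{proof}

\begin{example}
The Douglas--Rachford operator corresponds to $W=\{1,r_2r_1\}$, which falls under case \ref{m:two}. The set $\{1,r_2r_1,(r_2r_1)^2\}$, which appears in \cite[Proposition~4.13]{BOW}, falls under case \ref{m:comm}. For $m\geq2$, the sets of words in \eqref{eq:standard} fall under case \ref{m:noncomm}, and so does every finite set containing one of them. Thus adding a fixed finite list of compositions to CRM never reduces its worst relative jump.
\end{example}

\section{Lower bounds for commuting reflectors}\label{sec:lower}

In this section,
\[
\boxed{\ \R_{U_1},\dots,\R_{U_m}\text{ commute}.\ }
\]
Then $\Omega$ consists of at most $2^m$ commuting reflectors, and one sweep of alternating projections computes $\Pro_{\bigcap_iU_i}$. Even so, the nonexpansiveness in Corollary~\ref{c:two} is lost rapidly as $m$ grows.

\subsection{The standard sets}

\begin{theorem}\label{thm:standard}
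The largest possible value of $\Lip\CC{\cS_j}$ for $m$ commuting reflectors is the same for $j=1$ and $j=2$. This value $\Lambda_m$ satisfies
\[
\kappa_m\leq\Lambda_m\leq\Delta_m,\quad\text{and hence}\quad\Lambda_m=m^{(1/2+o(1))m}.
\]
Coordinate subspaces of $\RR^{m+1}$ suffice for the lower bound.
\end{theorem}
\begin{proof}
Passing to the partial products $T_i\cdots T_1$ is a bijection on $m$-tuples of commuting reflectors, and also on $m$-tuples of diagonal reflectors. So it suffices to treat $\cS_1$. The upper bound is in Theorem~\ref{thm:exact}.

Take an invertible $0/1$ matrix $M$ with columns $c_1,\dots,c_m$ and with $|(M^{-1})_{ij}|=\kappa_m$, and put $c_0=0$. Let $\sigma$ be the affine involution of $\RR^m$ that replaces $v_s$ by $1-v_s$ in those coordinates where $c_i$ equals $1$. It preserves $\{0,1\}^m$ and interchanges $0$ and $c_i$. The affine function $p(v)=(M^{-1}\sigma(v))_i$ satisfies $p(0)=1$ and $|p(\sigma(e_j))|=\kappa_m$. It vanishes on
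\[
B=\{\sigma(c_s)\mid0\leq s\leq m,\ s\neq i\}.
\]
The points $\sigma(c_0),\dots,\sigma(c_m)$ are affinely independent and $\sigma(c_i)=0$, so $B$ is a basis of $\RR^m$.

Put $V=B\cup\{\sigma(e_j)\}$ and $\HH=\RR^V$. For $1\leq s\leq m$, let $U_s$ consist of the vectors supported on $\{v\in V\mid v_s=0\}$. Then $A_p$ is basic and $\norm{A_p}=\kappa_m$. Now apply Theorem~\ref{thm:exact} and Fact~\ref{f:01}.
\end{proof}

\subsection{Arbitrary sets of compositions}

The next construction forces geometric growth along a Hamiltonian path of a cube. For the related problem of forcing large coefficients of a polynomial on the cube through its zero set, see \cite{BHPS}.

\begin{theorem}\label{thm:double}
Let $\Lambda_m^*$ be the largest possible value of $\Lip\CC{\cS}$ for $m$ commuting reflectors and $\Id\in\cS\subseteq\Omega$. For $m\geq8$, put $l=\lceil\log_2m\rceil$ and $n=m-l-4$. Then
\[
2^{-l-1}\,3^{2^n-2}\leq\Lambda_m^*\leq2^{m2^{m-1}}.
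\]
In particular, $\log_2\log_2\Lambda_m^*=m+O(\log m)$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:exact} and Fact~\ref{f:01}, since $\card\cS\leq2^m$.

\emph{Step 1: the set $\cS$.}
Let $\HH$ be the space of real functions on $\ZZ_2^m$, and let $\R_{U_i}$ be multiplication by $q\mapsto(-1)^{q_i}$. Then $\Omega$ consists of the multiplications by the characters of $\ZZ_2^m$. Write
\[
q=(u,a,\beta,\gamma,b,c)\in\ZZ_2^n\times\ZZ_2^l\times\ZZ_2^4.
\]
For $t\in\ZZ_2^l$, put $\chi_t(a)=(-1)^{t\cdot a}$. Since $1\leq n\leq2^l$, we can fix a surjection $t\mapsto e_t$ from $\ZZ_2^l$ onto the standard basis of $\ZZ_2^n$. Let $\mathcal{F}$ be the space of all functions
\[
p(q)=(-1)^\gamma g(u,a,\beta)+h(u,a,b)+h'(u,a,c),\quad\text{where}\quad
g(u,a,\beta)=\sum_tf(u+\beta e_t,t)\chi_t(a)
\]
and $f,h,h'$ are arbitrary real functions.

The space $\mathcal{F}$ contains the constants. It is invariant under translations; for example, translating $\beta$ replaces $f(u,t)$ by $f(u+e_t,t)$. So $\mathcal{F}$ is spanned by the characters it contains. Let $\cS$ be the set of multiplications by these characters. Then $\Id\in\cS\subseteq\Omega$, and $\aff\cS$ consists of the multiplications by those $p\in\mathcal{F}$ with $p(0)=1$.

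\emph{Step 2: prescribed zeros.}
Put $N=2^n-1$, and let $u_0=0,u_1,\dots,u_N$ be a Hamiltonian path in the cube $\ZZ_2^n$, such as the Gray code. Write $u_j=u_{j-1}+e_{t_j}$ and $d_j=t_j+t_{j+1}$. Let $Z$ consist of the following points:
\begin{enumerate}[label={\rm(\alph*)}]
\item all points $(0,a,0,\gamma,0,0)$ other than the origin;
\item for $1\leq j\leq N-1$ and $a\in\ZZ_2^l$, the four points $(u_j,a,\beta,\gamma,b,c)$ with
\[
(\beta,\gamma,b,c)\in\{(1,0,0,0),\ (1,1,0,1),\ (1,1,1,0),\ (0,\gamma^*,1,1)\},
\]
where $(-1)^{\gamma^*}=-\chi_{d_j}(a)$.
\end{enumerate}
We determine the $f$ for which $h$ and $h'$ can be chosen so that $p(0)=1$ and $p|_Z=0$. The values of $h$ and $h'$ can be chosen independently for different pairs $(u,a)$.

At $u=0$, the requirement is that $g(0,0,0)=\frac12$ and $g(0,a,0)=0$ for $a\neq0$. Equivalently,
\begin{equation}\label{eq:start}
f(0,t)=2^{-l-1}\quad\text{for all }t.
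\end{equation}
At $(u_j,a)$, the first three points in (b) prescribe the values $-g_1,g_1,g_1$ for $h+h'$ at $(b,c)=(0,0),(0,1),(1,0)$, where $g_1=g(u_j,a,1)$. These values can be attained, and they force the value $3g_1$ at $(1,1)$. So the fourth point imposes exactly the condition $g(u_j,a,0)=3\chi_{d_j}(a)g(u_j,a,1)$. Comparing the coefficients of the characters, we see that these conditions amount to
\begin{equation}\label{eq:chain}
f(u_j,t+d_j)=3f(u_j+e_t,t)\quad\text{for }1\leq j\leq N-1\text{ and all }t.
\end{equation}

Each unknown $f(u,t)$ occurs at most once on the left and at most once on the right of \eqref{eq:chain}, and no $f(0,t)$ occurs on the left. The equations therefore link the unknowns into disjoint chains and cycles, and each $f(0,t)$ begins a chain. Propagate the values \eqref{eq:start} along these chains, and set all other unknowns equal to zero. This solves the system, so some $p\in\mathcal{F}$ satisfies $p(0)=1$ and $p|_Z=0$.

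\emph{Step 3: growth.}
Consider any such $p$. Taking $t=t_j$ in \eqref{eq:chain} gives $f(u_j,t_{j+1})=3f(u_{j-1},t_j)$. Hence $f(u_{N-1},t_N)=2^{-l-1}3^{N-1}$. Moreover,
\[
f(u,t)=2^{-l-1}\sum_{a,\gamma}(-1)^\gamma\chi_t(a)\,p(u,a,0,\gamma,0,0),
\]
so $\max|p|\geq2^{-l-1}3^{N-1}$. By the remarks after Definition~\ref{d:basic}, one of these functions $p$ defines a basic operator. Theorem~\ref{thm:exact} now gives the lower bound.
\end{proof}

\section{More counterexamples}\label{sec:more}

\subsection{No fixed H\"older exponent}

In $\RR^n$, a circumcenter mapping induced by orthogonal operators is semialgebraic. If it is continuous, the \L ojasiewicz inequality \cite[Corollary~2.6.7]{BCR} makes it H\"older continuous on bounded sets. Proposition~\ref{p:lip} and Corollary~\ref{c:two} might suggest that the exponent is always $1$. In fact, four operators are enough to make it arbitrarily small.

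\begin{theorem}\label{thm:holder}
For every $k\geq3$, there are subspaces $U_1,\dots,U_6$ of $\RR^{2k}$ with the following property. For
\[
\cS=\{\Id,\ \R_{U_2}\R_{U_1},\ \R_{U_4}\R_{U_3},\ \R_{U_6}\R_{U_5}\},
\]
the mapping $\CC{\cS}$ is continuous on $\RR^{2k}$, but it is not locally H\"older continuous with any exponent $\alpha>1/k$.
\end{theorem}
\begin{proof}
Identify $\RR^{2k}$ with $\mathbb{C}^k$, and put $c=1/\sqrt2$. Define complex-linear operators by
\[
Ax=\ii c\,x_{k-1}e_{k-1},\qquad Bx=\ii x_ke_1,\qquad D=\operatorname{diag}(1,\dots,1,c,1),\qquad Zx=(0,x_1,\dots,x_{k-1}).
\]
The four operators in $\cS'=\{A+D,A-D,B+Z,B-Z\}$ are unitary, and
\[
\aff\cS'=\{B+s(A-B)+tD+uZ\mid s,t,u\in\RR\}.
\]
Every orthogonal operator on a Euclidean space is a product of two reflectors, by its normal form and the corresponding fact for plane rotations. So $\cS=(A+D)^{-1}\cS'$ has the stated form. By Lemma~\ref{l:basic}\ref{b:inv}, it suffices to study $\CC{\cS'}$.

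\emph{Continuity.}
If $(A-B)x$, $Dx$, $Zx$ are linearly independent over $\RR$, then Lemma~\ref{l:gram} gives continuity at $x$. Otherwise, we claim that $Ax=0$. We may assume that $x\neq0$. Then $x$ lies in the kernel of $L=s(A-B)+tD+uZ$ for some real $(s,t,u)\neq0$, and so
\[
0=\det L=c\,t^{k-1}(t+\ii s)+(-1)^k\,\ii s\,u^{k-1}.
\]
The real part gives $t=0$, and then $su=0$. If $s=0$, then $Zx=0$, so $x_{k-1}=0$. If $u=0$, then $Ax=Bx\in\mathbb{C}e_{k-1}\cap\mathbb{C}e_1=\{0\}$. This proves the claim. Since $A\in\aff\cS'$, we have $\norm{\CC{\cS'}x'}\leq\norm{Ax'}$ for every $x'$. Hence $\CC{\cS'}$ vanishes at $x$ and is continuous there.

\emph{The exponent.}
For $0<\tau<1$, put
\[
x=(c\tau^{k-1},\dots,c\tau^2,\tau,1)\quad\text{and}\quad x'=x+\ii c\tau^ke_{k-2}.
\]
The imaginary part of an element of $\aff\cS'(x)$ has the form $sc\tau e_{k-1}+(1-s)e_1$. Minimizing over $s$ gives
\begin{equation}\label{eq:h1}
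\norm{\CC{\cS'}x}^2\geq\frac{c^2\tau^2}{1+c^2\tau^2}.
\end{equation}
Next, $(Z-\tau D)x=-c\tau^ke_1$. Hence $(Z-\tau D)x'=c\tau^kv$, where $v=-e_1+\ii e_{k-1}-\ii\tau e_{k-2}$. It follows that $Ax'+\RR v\subseteq\aff\cS'(x')$. Here $Ax'=\ii c\tau e_{k-1}$, $\innp{Ax',v}=c\tau$, and $\norm{v}^2=2+\tau^2$. Therefore
\begin{equation}\label{eq:h2}
\norm{\CC{\cS'}x'}^2\leq c^2\tau^2\,\frac{1+\tau^2}{2+\tau^2}.
\end{equation}
As $\tau\downarrow0$, both $x$ and $x'$ tend to $e_k$. By \eqref{eq:h1} and \eqref{eq:h2}, $\norm{\CC{\cS'}x-\CC{\cS'}x'}\geq c(1-c+o(1))\tau$, whereas $\norm{x-x'}=c\tau^k$. This excludes every exponent $\alpha>1/k$ near $e_k$.
\end{proof}

\subsection{Failure of the demiclosedness principle}

The demiclosedness principle for $\CC{\cS}$ is the statement that $x_k\rightharpoonup x$ and $x_k-\CC{\cS}x_k\to0$ imply $x\in\Fix\CC{\cS}$. It holds if $\CC{\cS}$ is proper, the operators are nonexpansive, and $\Id\in\cS$ \cite[Theorem~3.20]{BOW}. Without the identity it can fail \cite[Example~3.22]{BOW}, and \cite[Remark~3.23]{BOW} asks whether it can fail when $\Fix\CC{\cS}\neq\varnothing$. It can. The first example below is a variant of \cite[Example~3.22]{BOW}, with a ray in place of the line. The second shows that Lipschitz continuity of $\CC{\cS}$ and a common fixed point of the operators do not prevent failure.

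\begin{example}
Let $\cS$ consist of the projectors onto $\{(-1,0)\}$, $\{(1,0)\}$, and $(1,0)+\RR_+\cdot(1,1)$ in $\RR^2$. Then $\CC{\cS}$ is proper, $(0,0)\in\Fix\CC{\cS}$, and the demiclosedness principle fails.
\end{example}
\begin{proof}
Each set $\cS(x)$ consists of two points or of three noncollinear points, so $\CC{\cS}$ is proper. The projection of $(0,v)$ onto the ray is $(1+\delta,\delta)$, where $\delta=\max\{0,(v-1)/2\}$. Hence
\[
\CC{\cS}(0,v)=\begin{cases}(0,0),&\text{if }v\leq1;\\ \big(0,\frac12(v+1)\big),&\text{if }v>1.\end{cases}
\]
The points $x_k=(0,1+1/k)$ satisfy $x_k-\CC{\cS}x_k\to0$, but their limit $(0,1)$ is not fixed.
\end{proof}

\begin{example}
Let $\HH=\ell^2(\mathbb{C})\oplus\ell^2(\mathbb{C})$, let $P(u,v)=(u,0)$, and put
\[
\cS=\big\{\tfrac38\Id,\ \tfrac12(\Id+\ii P),\ \tfrac12(\Id-\ii P)\big\}.
\]
These operators are linear and firmly nonexpansive, and $\CC{\cS}$ is proper and Lipschitz continuous. The set $\Fix\CC{\cS}$ is not all of $\HH$, yet every point of $\HH$ is the weak limit of a sequence in it. In particular, the demiclosedness principle fails.
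\end{example}
\begin{proof}
Each $T\in\cS$ satisfies $\norm{2T-\Id}\leq1$, so it is firmly nonexpansive. Let $x\neq0$. The set $\aff\cS(x)$ contains $\frac38x$ and $\frac12x$, hence the line $\RR x$. Since $x\perp\ii Px$, the point $\lambda x$ is equidistant from the points of $\cS(x)$ exactly when
\[
(\lambda-\tfrac38)^2\norm{x}^2=(\lambda-\tfrac12)^2\norm{x}^2+\tfrac14\norm{Px}^2.
\]
Therefore
\[
\CC{\cS}x=\Big(\frac7{16}+\frac{\norm{Px}^2}{\norm{x}^2}\Big)x,\qquad\CC{\cS}0=0.
\]
This mapping is continuous and has a bounded derivative on $\HH\smallsetminus\{0\}$, so it is Lipschitz continuous. Its fixed point set is $\{(u,v)\mid7\norm{u}^2=9\norm{v}^2\}$.

Given any $(u,v)\in\HH$, choose $s,t\geq0$ with $7(\norm{u}^2+s^2)=9(\norm{v}^2+t^2)$, and choose an orthonormal sequence $(f_k)$ orthogonal to $u$ and $v$. The points $(u+sf_k,v+tf_k)$ are fixed by $\CC{\cS}$ and converge weakly to $(u,v)$.
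\end{proof}

\begin{thebibliography}{99}

\bibitem{AV}
{\sc N.~Alon and V.~H. V\~u}, {\em Anti-Hadamard matrices, coin weighing, threshold gates and indecomposable hypergraphs}, J.~Combin.\ Theory Ser.~A~79 (1997), pp.~133--160.

\bibitem{BHPS}
{\sc L.~Babai, K.~A. Hansen, V.~V. Podolskii, and X.~Sun}, {\em Weights of exact threshold functions}, Izv.\ Math.~85 (2021), pp.~1039--1059.

\bibitem{BOWfinite}
{\sc H.~H. Bauschke, H.~Ouyang, and X.~Wang}, {\em On circumcenters of finite sets in Hilbert spaces}, arXiv:1807.02093 (2018).

\bibitem{BOW}
{\sc H.~H. Bauschke, H.~Ouyang, and X.~Wang}, {\em On circumcenter mappings induced by nonexpansive operators}, arXiv:1811.11420 (2018).

\bibitem{BOWiso}
{\sc H.~H. Bauschke, H.~Ouyang, and X.~Wang}, {\em Circumcentered methods induced by isometries}, arXiv:1908.11576 (2019).

\bibitem{BOWbam}
{\sc H.~H. Bauschke, H.~Ouyang, and X.~Wang}, {\em Best approximation mappings in Hilbert spaces}, arXiv:2006.02644 (2020).

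\bibitem{BCS1}
{\sc R.~Behling, J.~Y. Bello~Cruz, and L.-R. Santos}, {\em Circumcentering the Douglas--Rachford method}, Numer.\ Algorithms~78 (2018), pp.~759--776.

\bibitem{BCS2}
{\sc R.~Behling, J.~Y. Bello~Cruz, and L.-R. Santos}, {\em On the linear convergence of the circumcentered-reflection method}, Oper.\ Res.\ Lett.~46 (2018), pp.~159--162.

\bibitem{BC}
{\sc Y.~Bello-Cruz}, {\em On the sharp linear convergence rate of the circumcentered--reflection method on subspaces}, arXiv:2606.07888 (2026).

\bibitem{BT}
{\sc A.~Ben-Tal and M.~Teboulle}, {\em A geometric property of the least squares solution of linear equations}, Linear Algebra Appl.~139 (1990), pp.~165--170.

\bibitem{BCR}
{\sc J.~Bochnak, M.~Coste, and M.-F. Roy}, {\em Real Algebraic Geometry}, Springer, Berlin, 1998.

\bibitem{H}
{\sc J.~H\aa stad}, {\em On the size of weights for threshold gates}, SIAM J.~Discrete Math.~7 (1994), pp.~484--492.

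\bibitem{LS}
{\sc R.~C. Lyndon and P.~E. Schupp}, {\em Combinatorial Group Theory}, Springer, Berlin, 1977.

\bibitem{Z}
{\sc G.~M. Ziegler}, {\em Lectures on $0/1$-polytopes}, arXiv:math/9909177 (1999).

\end{thebibliography}

\end{document}
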